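\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Identifiability of Multinomial Processing Tree-IRT Models with an Unknown Tree and Unknown Analytic Links\\ Technical Report}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Abstract}

Processing tree models of picture naming give each patient a separate ability for each stage of word production. These abilities are computed from a chosen tree and a chosen link function, and either choice may be wrong. We ask whether another tree, with other links, could reproduce the same response probabilities while measuring something else. We allow arbitrary real-analytic links. A process may depend on the respondent, on the item, on neither, or on both (a crossed process). We assume that no crossed process is repeated along a path, and that respondent and item parameters have densities in both models.

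We prove that if no link belongs to the Aranda-Ordaz family, then the response probabilities determine the number of crossed processes, and determine their abilities and difficulties up to relabeling and affine changes of scale. The exception is exact: every link in that family, which includes the logit and the complementary log-log, fails for some tree. For trees without respondent-only or item-only processes, we show that the only failure comes from two Gumbel processes that enter through a product. We give versions of the positive results for one response per cell in arbitrarily large samples, and for generic parameters in finite designs. Under our assumptions, the eight-category model for the Philadelphia Naming Test is identified whatever its links are. If only accuracy is recorded, its five crossed abilities are identified under probit links and are not identified under logit links.

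\section{Understanding the Problem}

\citet{walker} describe responses to the Philadelphia Naming Test (PNT) by a multinomial processing tree (MPT) whose main branch probabilities follow item response theory (IRT) models. Each of these probabilities is a logistic function of an ability minus a difficulty. \citet{womack} examined the identifiability of this model as a first check on its validity. They found a one-parameter transformation that preserves the response probabilities, and showed that it respects the additive logits only at special parameter values.

That analysis holds the tree and the link fixed, and so leaves a larger question of validity open. Nothing in a theory of word production selects the logistic curve. Indeed, hierarchical MPT models commonly use the probit \citep{klauer,matzke}. The tree is a hypothesis too. If a different tree with different links fits perfectly and orders the patients differently, then a statement about a patient's phonological ability has no empirical meaning. We determine for which links this can happen.

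Several special cases are understood. For one directly observed process, additivity fixes the scale even when the link is unknown. This is the content of conjoint measurement \citep{luce}, and \citet{gao} proves a statistical version for networks. In the other direction, \citet{maris} found that the Rasch model with guessing admits a nonlinear change of the ability scale; see also \citet{sanmartin}. Our counterexample in Theorem~\ref{thm:main}(b) extends their transformation. \citet{schweickert} infer small trees from experimental factors that each influence a single process. In a naming test, by contrast, changing the patient or the picture changes all the hidden processes at once. We know of no earlier identification theorem for this situation in which the tree and the links are both unknown.

The proof rests on one observation. Any competing model is unchanged when its abilities and difficulties are shifted together. If it matches the true model, then these shifts are also symmetries of the true model. It is therefore enough to find all infinitesimal symmetries of one model, which is a linear problem. Symmetry methods are familiar in the identifiability of dynamical systems \citep{yates}, and we borrow the words ``motion'' and ``rigid'' from the theory of frameworks \citep{asimow}.

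\section{Model Architecture}

A \emph{link} is a real-analytic function $\phi:\R\to(0,1)$ with $\phi'>0$, $\phi(-\infty)=0$ and $\phi(\infty)=1$. A respondent has parameters $\xi=(\theta,y)\in\R^d\times(0,1)^{d_1}$, and an item has parameters $\zeta=(\delta,z)\in\R^d\times(0,1)^{d_2}$. Here $d\ge1$ is the number of crossed processes, and $y$ and $z$ list the respondent-only and item-only probabilities. The vector of category probabilities is
\begin{equation}\label{eq:model}
\kappa(\xi,\zeta)=F(\psi,y,z),\qquad \psi_s=\phi_s(x_s),\qquad x=\theta-\delta .
\end{equation}
The tree $F$ is a polynomial map, and global probabilities are part of its coefficients. We assume that $F$ has degree at most one in each $\psi_s$, as happens when no crossed process occurs twice on a path. We also assume that $F_s=\partial F/\partial\psi_s$ is not identically zero. Note that $F_s$ does not involve $\psi_s$.

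A \emph{model} is such an $F$ together with links $\phi_1,\dots,\phi_d$. It is \emph{fully crossed} if $d_1=d_2=0$. The PNT model has $d=5$, $d_1=d_2=1$, and one global probability.

Tildes will mark a competing model with the same response categories. Its tree, links and dimensions are arbitrary. A \emph{match} between the two models consists of a law $\mu$ for $(\xi,\tilde\xi)$ and a law $\nu$ for $(\zeta,\tilde\zeta)$ such that each of $\xi,\tilde\xi,\zeta,\tilde\zeta$ has a Lebesgue density and
\[
\kappa(\xi,\zeta)=\tilde\kappa(\tilde\xi,\tilde\zeta)\qquad \mu\otimes\nu\text{-almost everywhere.}
\]
Thus the two models describe the same respondents and items and make the same predictions. The supports may be small or disconnected, and no regularity is assumed of the relation between $\xi$ and $\tilde\xi$.

A model \emph{identifies its scales} if every match with every competing model satisfies $\tilde d=d$ and, almost surely,
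\begin{equation}\label{eq:scales}
\theta_s=c_s\tilde\theta_{\pi(s)}+a_s,\qquad \delta_s=c_s\tilde\delta_{\pi(s)}+b_s\qquad(s=1,\dots,d),
\end{equation}
for some permutation $\pi$ and constants $a_s$, $b_s$ and $c_s\ne0$. These changes can always be absorbed into the links and the labels of the tree, so they cannot be excluded. The model \emph{identifies its processes} if, in addition, $\tilde\psi_{\pi(s)}=\psi_s$ when $c_s>0$ and $\tilde\psi_{\pi(s)}=1-\psi_s$ when $c_s<0$. The links are then determined up to location, scale and reflection.

We call $\phi$ an \emph{Aranda-Ordaz link} if one of $\phi$ and $1-\phi$ equals
\begin{equation}\label{eq:AO}
\chi(x)=(1+\gamma c e^{\lambda x})^{-1/\gamma},\qquad \gamma\ge0,\quad c>0,\quad\lambda\in\R\setminus\{0\}.
\end{equation}
Up to location, scale and reflection, this is the asymmetric family of \citet{aranda}. The logistic links have $\gamma=1$. For $\gamma=0$ we read \eqref{eq:AO} as $\chi=\exp(-ce^{\lambda x})$ and call $\chi$ a \emph{Gumbel term}. This gives the log-log and complementary log-log links. Two processes $s\ne j$ form a \emph{Gumbel pair} if they have Gumbel terms $\chi_s\in\{\psi_s,1-\psi_s\}$ and $\chi_j\in\{\psi_j,1-\psi_j\}$, and $F$ depends on $(\psi_s,\psi_j)$ only through $\chi_s\chi_j$.

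\begin{theorem}\label{thm:main}
Consider a model of the form \eqref{eq:model}.
\begin{enumerate}
\item[(a)] If none of its links is an Aranda-Ordaz link, it identifies its scales.
\item[(b)] For every Aranda-Ordaz link, the two-category model $F=(z\chi,1-z\chi)$ does not identify its scales.
\item[(c)] A fully crossed model without a Gumbel pair identifies its processes. One with a Gumbel pair does not identify its scales.
\item[(d)] If the Jacobian of $F$ with respect to $(\psi,y,z)$ has full column rank at some point, the model identifies its processes, whatever its links are.
\end{enumerate}
\end{theorem}

Part (a) covers the probit and Cauchy links. It needs no anchor items and no relation between the number of processes and the number of categories. A binary response can identify any number of hidden abilities. With $\chi=1-\psi$, the model in (b) is the usual model with an item guessing probability $1-z$. So a link that survives guessing and its mirror image, slipping, survives every tree in our class.

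The second theorem transfers these conclusions to two sampling schemes. Call a model \emph{admissible} if it satisfies the hypothesis of (a), of the first sentence of (c), or of (d).

\begin{theorem}\label{thm:data}
\begin{enumerate}
\item[(i)] Let respondents and items be sampled independently from densities, and let each respondent answer each item once, independently given the parameters. Suppose that an admissible model and a competing model, sampled in this way, give the same distribution to the $T\times K$ array of responses for all $T$ and $K$. Then there is a match having the four given densities. In particular $\tilde d=d$, and the distributions of abilities and difficulties are related by \eqref{eq:scales}.
\item[(ii)] Fix two models, possibly the same one, and treat their respondent, item and global parameters as unknown constants. Suppose the first is admissible for almost every value of its global probabilities. Let each have at most $D$ parameters per respondent, $D$ per item, and $G$ global probabilities. If
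\[
T,K\ \ge\ 2D^2+3D+2G+1,
\]
then a Lebesgue null set can be removed from each parameter space so that any two remaining parameter vectors with equal probabilities in all $T\times K$ cells satisfy $\tilde d=d$ and \eqref{eq:scales}, with the same constants for all respondents and items.
\end{enumerate}
\end{theorem}

\section{Basic equations to use}

A \emph{motion} of a model is a pair of analytic vector fields, $(X,U)(\theta,y)$ on an open box of respondents and $(Y,V)(\delta,z)$ on an open box of items, along which $\kappa$ has derivative zero:
\begin{equation}\label{eq:motion}
\sum_{s=1}^d (X_s-Y_s)\,\phi_s'(x_s)F_s+F_yU+F_zV=0 .
\end{equation}
The model is \emph{rigid} if in every motion $X$ and $Y$ are the same constant vector. It is \emph{strictly rigid} if in addition $U=0$ and $V=0$.

We will often \emph{slice} an identity in $x_s$. This means that we select one response category and freeze all variables except the one being varied. On a slice, $F$ has the form $\alpha+\beta\phi_s(x_s)$. For a suitable category, $\beta\ne0$ on a dense open set of frozen values.

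An \emph{exponential polynomial} is a finite linear combination of functions $x^je^{\lambda x}$ with $\lambda\in\mathbb C$. One that has finite limits at both $\pm\infty$ is constant, so no link is an exponential polynomial. Hence a link satisfies no nontrivial linear differential equation with constant coefficients. In particular,
\begin{equation}\label{eq:indep}
\begin{gathered}
1,\ \phi,\ \phi'\text{ are linearly independent, and}\\
\text{the translates of $\phi$ over an interval span an infinite-dimensional space.}
\end{gathered}
\end{equation}
For the second statement, note that a finite-dimensional span would contain all derivatives of a translate. Also, since $\phi'$ is integrable, $x\phi'(x)\to0$ along some sequence tending to $+\infty$ and along some sequence tending to $-\infty$.

The Aranda-Ordaz family enters through one differential equation.

\begin{lemma}\label{lem:ode}
Let $\phi$ be a link and $u=e^{\lambda x}$ with $\lambda\in\mathbb C\setminus\{0\}$. Suppose that
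\begin{equation}\label{eq:ode}
(pu-q)\phi'=A(\phi)+uB(\phi),
\end{equation}
where $p,q\in\mathbb C$ and $A,B$ are affine functions with complex coefficients.
\begin{enumerate}
\item[(i)] If $p=q=0$ and $(A,B)\ne0$, then $\phi$ is logistic.
\item[(ii)] If $(p,q)\ne0$ and $A,B$ are linearly dependent, then $\phi$ is an Aranda-Ordaz link. If also $p=0$ and $A=0$, then $B(\phi)$ is a multiple of a Gumbel term $\chi\in\{\phi,1-\phi\}$.
\item[(iii)] If $p=0$ and $q\ne0$, then $B$ is not constant and $\phi$ is not a rational function of $u$.
\item[(iv)] Any two equations \eqref{eq:ode} for the same $\phi$ and $\lambda$ have linearly dependent pairs $(p,q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i) and (ii) we have $(A,B)\ne0$. Suppose $\operatorname{Re}\lambda=0$. The integral of $|A(\phi)+uB(\phi)|$ over a period of $u$ then tends to zero as the period moves to $\pm\infty$. So $A$ and $B$ vanish at both $0$ and $1$, a contradiction. Replacing $\phi$ by $1-\phi(-x)$ and $\lambda$ by $-\lambda$ if necessary, we may assume $\operatorname{Re}\lambda>0$. Let $x\to-\infty$ in \eqref{eq:ode}, and let $x\to\infty$ after dividing by $u$, along sequences on which $\phi'\to0$. We get $A(0)=B(1)=0$, so that
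\[
(pu-q)\phi'=a\phi+bu(1-\phi),\qquad (a,b)\ne0 .
\]
In (i), $\phi/(1-\phi)$ is a multiple of $u$. Hence $\lambda$ is real and $\phi$ is logistic.

In (ii) we have $ab=0$. If $a=0$, then
\[
\frac{1-\phi}{\phi'}=\alpha+\beta e^{-\lambda x},\qquad \alpha=p/b,\quad\beta=-q/b,
\]
and $\beta\ne0$ by \eqref{eq:indep}. The left side is real and positive, so $\lambda$ is real, $\alpha\ge0$ and $\beta>0$. Integrating $\phi'/(1-\phi)$ from $-\infty$ shows that $1-\phi$ is \eqref{eq:AO} with $\gamma=\alpha\lambda$ and $c=1/(\beta\lambda)$. If $p=0$ then $\gamma=0$, which gives the last claim of (ii). If instead $b=0$, then $\phi/\phi'=\alpha+\beta e^{\lambda x}$ for some $\alpha,\beta$, and the same calculation applies to $1-\phi(-x)$.

In (iii), a constant $B$ would make $\phi$ an exponential polynomial. If $\phi=R(u)$ with $R$ rational, then $-q\lambda uR'=A(R)+uB(R)$. A pole of $R$ in $\mathbb C\setminus\{0\}$ would have higher order on the left than on the right. So $R$ is a Laurent polynomial, and again $\phi$ is an exponential polynomial.

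If (iv) fails, linear combinations give $\phi'=A(\phi)+uB(\phi)$ and $u\phi'=\hat A(\phi)+u\hat B(\phi)$. Eliminating $\phi'$ leaves a linear equation for $\phi$ with coefficients polynomial in $u$. The coefficient of $\phi$ has degree two, because $B$ is not constant. So $\phi$ is rational in $u$, contrary to (iii).
\end{proof}

\section{Identifiability analysis at a high level}

We first show that rigidity of the true model controls every competitor. Nothing is assumed about the rigidity of the competitor.

\begin{lemma}\label{lem:manifold}
Let $M$ and $N$ be nonempty disjoint unions of connected analytic manifolds. Let $\xi,\tilde\xi$ be analytic submersions from $M$ to the two respondent spaces, and let $\zeta,\tilde\zeta$ be analytic submersions from $N$ to the two item spaces. Suppose that $\kappa(\xi,\zeta)=\tilde\kappa(\tilde\xi,\tilde\zeta)$ on $M\times N$.

If the first model is rigid, then $\tilde d=d$ and \eqref{eq:scales} holds on all of $M$ and $N$. If it is strictly rigid, then also $\tilde\psi_{\pi(s)}$ equals $\psi_s$ or $1-\psi_s$ according to the sign of $c_s$.
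\end{lemma}

\begin{proof}
\emph{Step 1: shifts of the competitor are motions.}
Fix $h\in\R^{\tilde d}$. Take tangent vectors $v$ to $M$ and $w$ to $N$, at any points, with $d\tilde\xi(v)=(h,0)$ and $d\tilde\zeta(w)=(h,0)$. Extend them to local analytic vector fields with the same property. The derivative of $\tilde\kappa$ along $(v,w)$ is zero, and therefore so is that of $\kappa$. Evaluating $d\xi(v)$ and $d\zeta(w)$ along local sections of $\xi$ and $\zeta$ through the chosen points gives a motion. By rigidity, $d\theta(v)=d\delta(w)$.

Since $v$ and $w$ were chosen independently, this common value depends only on $h$, and it is linear in $h$. Write it as $Ch$. In the strictly rigid case we also get $dy(v)=0$.

\emph{Step 2: abilities do not mix with the other parameters.}
Let $\cW_\theta$ be the span of the functions $\kappa((\theta,y),\cdot)$ as $y$ varies. Its dimension $\rho$ is finite because $F$ is a polynomial, and is the same for all $\theta$ by translation in $\delta$. Define $\tilde\cW_{\tilde\theta}$ in the same way. We regard both as spaces of functions on one fixed component of $N$. By analyticity, this changes no linear relations.

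Suppose that at some point of $M$ there is a vector $v$ with $d\tilde\theta(v)=0$ and $d\theta_s(v)\ne0$. This is an open condition on the point, so we may assume that $F_s(\cdot,y,\cdot)\not\equiv0$ there. Take a curve tangent to $v$ on which $\tilde\theta$ is constant. Along it, all the functions $\kappa(\xi,\cdot)$ lie in the finite-dimensional space $\tilde\cW_{\tilde\theta}$. On a suitable slice they are $\alpha+\beta\phi_s(\theta_s-\delta_s)$ with $\beta\ne0$, and $\theta_s$ covers an interval. This contradicts \eqref{eq:indep}.

Hence $\ker d\tilde\theta\subseteq\ker d\theta$. This argument did not use rigidity, so the reverse inclusion holds too, and $\tilde d=d$. Together with Step 1 this gives $d\theta=C\,d\tilde\theta$, and $C$ is invertible. The same argument applies to items. Thus
\[
\theta=C\tilde\theta+a\ \text{ on each component of }M,\qquad
\delta=C\tilde\delta+b\ \text{ on each component of }N .
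\]

\emph{Step 3: the constants do not depend on the component.}
At any point of $M$ we can vary $y$ over an open set while holding $\theta$, and hence $\tilde\theta$, fixed. We can do the same with $\tilde y$. Therefore $\cW_{C\tilde\theta+a}=\tilde\cW_{\tilde\theta}$ for $\tilde\theta$ in an open set. The inequality $\dim(\cW_{C\tilde\theta+a}+\tilde\cW_{\tilde\theta})\le\rho$ says that certain minors, analytic in $\tilde\theta$, vanish. So it holds for every $\tilde\theta\in\R^d$, and the two spaces are always equal.

If two components have constants $a$ and $a+g$, then $\cW_\theta=\cW_{\theta+g}$. Slicing gives $\phi_s(\cdot+g_s)=\alpha+\beta\phi_s$. The limits at $\pm\infty$ force $\alpha=0$ and $\beta=1$, and so $g_s=0$. The argument for $b$ is the same.

\emph{Step 4: different processes do not mix.}
Suppose $C_{sj}C_{sl}\ne0$ with $j\ne l$, and write $C_j,C_l$ for these columns of $C$. Work along local sections of $\xi$ and $\zeta$. Fix $(y,z)$ and a category for which $F_s(\cdot,y,z)\not\equiv0$, and let $f(x)$ be the probability of that category.

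Move the respondent to $(\theta+tC_j,y)$ and the item to $(\delta+\tau C_l,z)$. In the competing model, $\tilde\psi_j$ and $\tilde y$ depend only on $t$, while $\tilde\psi_l$ and $\tilde z$ depend only on $\tau$. The other coordinates of $\tilde\psi$ are constant. If $\tilde F$ has $r$ monomials, it follows that every matrix
\[
\big[f(x+t_iC_j-\tau_kC_l)\big]_{i,k}
\]
has rank at most $r$, for $x$ in an open set and small $t_i,\tau_k$. By analyticity of the minors, this holds for all $x,t_i,\tau_k$. Multiply these arguments by $L$ and let $L\to\infty$. The rank bound persists when each link is replaced by the indicator of $(0,\infty)$, provided no coordinate of an argument is zero.

The polynomial $F_s(\cdot,y,z)$ has degree at most one in each variable, so it is nonzero at some vertex of $\{0,1\}^{d-1}$. Put $x_s=0$, and set the other coordinates of $x$ to $\pm1$ according to that vertex. Take $t_i=i\epsilon/C_{sj}$ and $\tau_k=(k-\frac12)\epsilon/C_{sl}$ for $1\le i,k\le r+2$, with $\epsilon>0$ small. The limiting matrix has entries $\alpha+\beta\,1\{i\ge k\}$ with $\beta\ne0$. Its rank is at least $r+1$, a contradiction. So each row of the invertible matrix $C$ has exactly one nonzero entry, which is \eqref{eq:scales}.

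\emph{Step 5: the links.}
In the strictly rigid case, fix a generic respondent and item. Move the respondent along the field $v$ of Step 1, with $h$ the unit vector in direction $\pi(s)$. Both $y$ and $\tilde y$ stay constant, so
\[
\alpha+\beta\phi_s(x_s+c_st)=\tilde\alpha+\tilde\beta\tilde\phi_{\pi(s)}(\tilde x_{\pi(s)}+t),\qquad\beta\ne0 .
\]
This holds for small $t$, and hence for all $t$. The limits $t\to\pm\infty$ give the last assertion.
\end{proof}

To apply the lemma we use a standard fact: the common zero set of any family of analytic functions on an analytic manifold is a countable union of connected analytic submanifolds. Indeed, if some member $g$ is not identically zero in a connected chart, its zeros are covered by the hypersurfaces $\{\partial^\alpha g=0,\ d(\partial^\alpha g)\ne0\}$. One then restricts the family to these hypersurfaces and uses induction on the dimension.

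\begin{proposition}\label{prop:rigid}
A rigid model identifies its scales. A strictly rigid model identifies its processes.
\end{proposition}

\begin{proof}
Given a match, the analytic function $\Delta=\kappa-\tilde\kappa$ vanishes on $\operatorname{supp}\mu\times\operatorname{supp}\nu$. Let $Z_1$ be the set of pairs $(\xi,\tilde\xi)$ for which $\Delta$ vanishes on all of $\operatorname{supp}\nu$. Let $Z_2$ be the set of pairs $(\zeta,\tilde\zeta)$ for which $\Delta$ vanishes on all of $Z_1$. These sets contain the two supports, and each is a countable union of analytic manifolds.

From each manifold remove the points at which either projection fails to be a submersion. By Sard's theorem their images under that projection are Lebesgue null. Since the marginals have densities, the removed points have probability zero. Now apply Lemma~\ref{lem:manifold} to the disjoint unions of what remains.
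\end{proof}

\section{The details of link restrictions}

We now solve \eqref{eq:motion}. Fix the two boxes and allow complex-valued motions. Let $\cS$ be the vector space of the resulting quadruples $(X,Y,F_yU,F_zV)$. We view $F_yU$ as a function of $(\theta,\psi,y,z)$ and $F_zV$ as a function of $(\delta,\psi,y,z)$.

The space $\cS$ is finite-dimensional. To see this, put
\[
\Lambda(\xi,\zeta)=\sum_sX_s\phi_s'F_s+F_yU=\sum_sY_s\phi_s'F_s-F_zV .
\]
If $\Lambda=0$, slice the first expression by varying $\delta_s$ and the second by varying $\theta_s$. By \eqref{eq:indep}, $X=Y=0$, and the whole quadruple vanishes. So $\Lambda$ determines the quadruple.

Next, $\Lambda(\xi,\cdot)$ lies in the span of the functions $\partial_{\xi_i}\kappa(\xi,\cdot)$. Choose $\xi_0$ where this span has the largest dimension, and choose finitely many items $\zeta_j$ such that evaluation at them is injective on the span. It remains injective for $\xi$ near $\xi_0$. By analyticity, the functions $\Lambda(\cdot,\zeta_j)$ therefore determine $\Lambda$. Each of them lies in the fixed finite-dimensional span of the functions $\partial_{\zeta_i}\kappa(\cdot,\zeta_j)$. This proves the claim.

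The commuting operators $\partial_{\theta_j}+\partial_{\delta_j}$ annihilate $x$, so they map $\cS$ to itself. Hence $\cS$ is a direct sum of joint generalized eigenspaces $\cS_\lambda$, with $\lambda\in\mathbb C^d$. This is the classical decomposition of a finite-dimensional translation-invariant space \citep{anselone}. We treat $\lambda=0$ and $\lambda\ne0$ separately.

\subsection{Assuming $\lambda=0$}\label{sec:zero}

We claim that in every element of $\cS_0$, the fields $X$ and $Y$ are the same constant vector. This holds for all links.

The elements of $\cS_0$ are polynomials in $(\theta,\delta)$, so \eqref{eq:motion} extends to all $\theta,\delta\in\R^d$. If $(X,Y)$ has positive degree, differentiation produces an element in which it has degree exactly one. It therefore suffices to prove the claim when the degree is at most one.

Suppose $X_s-Y_s\not\equiv0$. A generic slice in which $\theta_s$ varies gives
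\[
\ell(x)\phi_s'(x)=r_1(x)\phi_s(x)+r_0(x),
\]
with polynomials $r_0,r_1$ and a nonzero polynomial $\ell$ of degree at most one. The polynomials $r_0,r_1$ are not both zero. Let $n$ be their largest degree and let $r_{0n},r_{1n}$ be their coefficients of $x^n$. Divide by $x^n$ and let $x\to\pm\infty$ along sequences on which $x\phi_s'(x)\to0$. We get $r_{1n}+r_{0n}=0$ and $r_{0n}=0$, a contradiction. Hence $X_s(\theta,y)=Y_s(\delta,z)$ identically, and both sides are constant.

\subsection{Assuming $\lambda\ne0$}

\begin{proposition}\label{prop:weight}
If $\cS_\lambda\ne0$ for some $\lambda\ne0$, then some link is an Aranda-Ordaz link. If the model is also fully crossed, it has a Gumbel pair.
\end{proposition}

The proof occupies the next three subsections. Logistic links are Aranda-Ordaz links, so we may assume that either no link is logistic or the model is fully crossed.

Take a nonzero joint eigenvector in $\cS_\lambda$. It has the form
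\[
X=e^{\lambda\cdot\theta}p(y),\qquad Y=e^{\lambda\cdot\delta}q(z),\qquad
F_yU=e^{\lambda\cdot\theta}\,\cU F,\qquad F_zV=-e^{\lambda\cdot\delta}\,\cV F .
\]
Here $\cU$ is a vector field in $y$ alone and $\cV$ is a vector field in $z$ alone, obtained by freezing $\theta$ in $U$ and $\delta$ in $V$. They commute with each other and with every $\partial/\partial\psi_s$. In a fully crossed model they are zero. Equation \eqref{eq:motion} becomes
\begin{equation}\label{eq:weight}
e^{\lambda\cdot x}\Big(\sum_sp_s\phi_s'F_s+\cU F\Big)=\sum_sq_s\phi_s'F_s+\cV F ,
\end{equation}
and by analyticity it holds for all $x\in\R^d$.

Shrink the boxes so that each $p_s$ and $q_s$ is either identically zero or nowhere zero. Put $u_s=e^{\lambda_sx_s}$, and let $I=\{s:(p_s,q_s)\ne0\}$ be the set of processes that move. For $s\in I$, a generic slice of \eqref{eq:weight} gives
\begin{equation}\label{eq:slice}
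(Ep_su_s-q_s)\phi_s'=A(\phi_s)+u_sB(\phi_s),\qquad E=\prod_{j\ne s}u_j ,
\end{equation}
where the affine functions $A,B$ depend on the frozen values. If $\lambda_s=0$, then $E$ is not constant and we can arrange $Ep_s\ne q_s$, contrary to \eqref{eq:indep}. So $\lambda_s\ne0$ for every $s\in I$.

\subsubsection{Implications when no process moves}

If $I$ is empty, then $e^{\lambda\cdot x}\cU F=\cV F$, and neither side vanishes identically. So the model is not fully crossed. Slicing in an $x_s$ with $\lambda_s\ne0$ and applying Lemma~\ref{lem:ode}(i) shows that $\phi_s$ is logistic. Our assumption therefore excludes this case.

\subsubsection{Implications when some process moves on both sides}

Suppose $p_sq_s\ne0$. By Lemma~\ref{lem:ode}(iv) and \eqref{eq:slice}, the ratio $Ep_s(y)/q_s(z)$ is constant. Thus $p_s$ and $q_s$ are constants and $\lambda_j=0$ for $j\ne s$, whence $I=\{s\}$. Equation \eqref{eq:weight} reads
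\[
(p_su_s-q_s)\phi_s'F_s=\cV F-u_s\,\cU F .
\]
The left side is not zero, so the model is not fully crossed, and $\phi_s$ is not logistic. Fix one equation \eqref{eq:slice} and substitute it on the left. By Lemma~\ref{lem:ode}(i),
\[
\cV F=A(\psi_s)F_s,\qquad \cU F=-B(\psi_s)F_s .
\]
Consequently $\cU\cV F=-AB'F_s$ and $\cV\cU F=-A'BF_s$. These are equal, so $AB'=A'B$ and $A,B$ are linearly dependent. By Lemma~\ref{lem:ode}(ii), $\phi_s$ is an Aranda-Ordaz link.

\subsubsection{Implications when each process moves on at most one side}

Now $I$ is the nonempty disjoint union of $I_p=\{j:p_j\ne0\}$ and $I_q=\{s:q_s\ne0\}$. Multiplying \eqref{eq:weight} by $e^{-\lambda\cdot x}$ exchanges the roles of its two sides, so we may assume that $I_q$ is nonempty. From \eqref{eq:slice}, fix equations
\[
\phi_s'=A_s(\phi_s)+u_sB_s(\phi_s)\quad(s\in I_q),\qquad
\phi_j'=A_j(\phi_j)+u_j^{-1}B_j(\phi_j)\quad(j\in I_p).
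\]
By Lemma~\ref{lem:ode}(iii), for each $i\in I$ the function $B_i$ is not constant, and $1,u_i,\phi_i,u_i\phi_i$ are linearly independent. With $H=\prod_{i\notin I}u_i$, equation \eqref{eq:weight} becomes
\[
H\prod_{i\in I}u_i\,\Big(\sum_{j\in I_p}p_j(A_j+u_j^{-1}B_j)F_j+\cU F\Big)
=\sum_{s\in I_q}q_s(A_s+u_sB_s)F_s+\cV F .
\]
Both sides have degree at most one in each $u_i$ and each $\psi_i$, for $i\in I$. By the independence just noted, we may compare the coefficients of monomials in these $u_i$. For $s\in I_q$, the monomial $u_s$ has the nonzero coefficient $q_sB_sF_s$ on the right. The only monomials on the left are $\prod_{i\in I}u_i$ and its quotients by one $u_j$ with $j\in I_p$. Hence either $I=\{s\}$, or $I=\{s,j\}$ with $j\in I_p$.

\emph{First, let $I=\{s\}$.} Comparing coefficients gives
\[
H\,\cU F=q_sB_sF_s,\qquad \cV F=-q_sA_sF_s .
\]
The model is not fully crossed, since $\cU F\ne0$. If $\lambda_i\ne0$ for some $i\ne s$, slicing the first equation in $x_i$ would make $\phi_i$ logistic. So $H=1$. The identity $\cU\cV F=\cV\cU F$ now reads
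\[
-q_s^2B_s'A_sF_s=(\cV q_s-q_s^2A_s')B_sF_s .
\]
As $B_s'$ is a nonzero constant, $A_s$ is a multiple of $B_s$. By Lemma~\ref{lem:ode}(ii), $\phi_s$ is an Aranda-Ordaz link.

\emph{Second, let $I=\{s,j\}$.} Comparing coefficients gives
\begin{equation}\label{eq:pair}
Hp_jB_jF_j=q_sB_sF_s,\qquad \cV F=-q_sA_sF_s,\qquad \cU F=-p_jA_jF_j .
\end{equation}
Use $B_s=B_s(\psi_s)$ and $B_j=B_j(\psi_j)$ as variables in place of $\psi_s$ and $\psi_j$, and write
\[
F=F^{00}+F^{10}B_s+F^{01}B_j+F^{11}B_sB_j .
\]
The first equation in \eqref{eq:pair} says that
\[
Hp_jB_j'\,(F^{01}B_j+F^{11}B_sB_j)=q_sB_s'\,(F^{10}B_s+F^{11}B_sB_j).
\]
So $F^{10}=F^{01}=0$, and then $F^{11}\not\equiv0$. The second equation becomes
\[
\cV F^{00}+(\cV F^{11})B_sB_j=-q_sB_s'F^{11}A_sB_j .
\]
Thus $A_s$ is a multiple of $B_s$, and $\phi_s$ is an Aranda-Ordaz link.

If the model is fully crossed, \eqref{eq:pair} gives $A_s=A_j=0$. By Lemma~\ref{lem:ode}(ii), $B_s$ and $B_j$ are multiples of Gumbel terms. Since $F=F^{00}+F^{11}B_sB_j$, the processes $s$ and $j$ form a Gumbel pair. All other cases were impossible for fully crossed models. This proves Proposition~\ref{prop:weight}.\qed

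\subsection{Pulling the cases together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that no link is an Aranda-Ordaz link, or that the model is fully crossed and has no Gumbel pair. Proposition~\ref{prop:weight} gives $\cS=\cS_0$, so the model is rigid by Section~\ref{sec:zero}. A fully crossed rigid model is strictly rigid. Under the hypothesis of (d), the Jacobian has full column rank on a dense set. Then \eqref{eq:motion} gives $X=Y$, $U=0$ and $V=0$ directly, and the model is strictly rigid. All the positive assertions now follow from Proposition~\ref{prop:rigid}.

For (b), put $\alpha=ce^{\lambda\theta}$ and $\beta=e^{\lambda\delta}$, so that $\chi=(1+\gamma\alpha/\beta)^{-1/\gamma}$. The transformation
\[
\tilde\alpha=\alpha-\epsilon,\qquad\tilde\beta=\beta+\gamma\epsilon,\qquad
\tilde z=z\,(1+\gamma\epsilon/\beta)^{-1/\gamma}
\]
preserves $z\chi$. For $\gamma=0$ the last formula means $\tilde z=ze^{-\epsilon/\beta}$.

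For a Gumbel pair, write $-\log(\chi_s\chi_j)=\alpha_s\beta_s+\alpha_j\beta_j$, where $\alpha_i=c_ie^{\lambda_i\theta_i}$ and $\beta_i=e^{-\lambda_i\delta_i}$. This sum is preserved by
\[
\tilde\alpha_s=\alpha_s+\epsilon\alpha_j,\qquad \tilde\beta_j=\beta_j-\epsilon\beta_s,
\]
with everything else unchanged.

In both cases, take uniform distributions on compact boxes and a small $\epsilon>0$. The transformations are diffeomorphisms onto their images, so they define a match. The change in ability is not affine, so \eqref{eq:scales} fails.
\end{proof}

\section{Implications for observed data}

\subsection{One response per cell}

\begin{proof}[Proof of Theorem~\ref{thm:data}(i)]
The existence of a match is a form of the uniqueness theorem for exchangeable arrays; see \citet{diaconis}. We include a short proof. Fix a category, let $J_{tk}$ indicate that the response $R_{tk}$ falls in it, and let $S$ be the integral operator whose kernel is its probability. Then $S$ is Hilbert--Schmidt with norm at most one.

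For $j\ge1$, average the products
\[
J_{tk_1}J_{t_1k_1}J_{t_1k_2}\cdots J_{t_jk_j}J_{t_jk}
\]
over distinct respondents $t_i\ne t$ and distinct items $k_i\ne k$. As the array grows, the average converges in $L^2$ to the kernel of $(SS^*)^jS$ at $(\xi_t,\zeta_k)$. Moreover, $(\mathrm{Id}-(\mathrm{Id}-SS^*)^n)S$ is a fixed linear combination of these operators, and it converges to $S$ in Hilbert--Schmidt norm. Thus $\kappa(\xi_t,\zeta_k)$ is an iterated $L^2$ limit of functions of the infinite array $R$, and these functions do not depend on the model.

Couple the two models so that they share $R$ and are conditionally independent given $R$. Then $\kappa(\xi_t,\zeta_k)=\tilde\kappa(\tilde\xi_t,\tilde\zeta_k)$ for all $t,k$, almost surely. The pairs $(\xi_t,\tilde\xi_t)$ are exchangeable, and so are the pairs $(\zeta_k,\tilde\zeta_k)$. Their empirical laws therefore converge almost surely to laws $\mu$ and $\nu$ with the given marginals. By continuity, $\kappa=\tilde\kappa$ on the product of the supports. So $(\mu,\nu)$ is a match.
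\end{proof}

\subsection{Finitely many respondents and items}

\begin{proof}[Proof of Theorem~\ref{thm:data}(ii)]
For one model, let $h(n)$ be the generic rank of the map from all parameters to the probabilities of an $n\times n$ design. Let $r_1$ be the largest rank, over all finite sets of items, of the map from one respondent's parameters to that respondent's row of probabilities. Since $r_1\le D$, this rank is attained generically with $D$ items. Define $r_2$ for columns in the same way.

The block structure of the Jacobian gives
\[
h(D)\ge r_1D,\qquad h(n)\le(r_1+r_2)n+G,\qquad h(n+1)\ge h(n)+r_1+r_2\quad(n\ge D).
\]
So the integer $(r_1+r_2)n+G-h(n)$ is nonnegative, is nonincreasing for $n\ge D$, and starts at no more than $D^2+G$. Hence
\begin{equation}\label{eq:stable}
h(n+1)=h(n)+r_1+r_2
\end{equation}
for some $n$ with $D\le n\le D^2+D+G$. Choose this $n$ for the model with the smaller value of $r_1+r_2$.

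The set of pairs of parameter vectors with equal cell probabilities is a countable union of analytic manifolds. From each parameter space remove the following null sets:
\begin{itemize}
\item the critical values of the projections from these manifolds;
\item the points where a subdesign, row or column map has less than its generic rank;
\item the points where the global probabilities make some $F_s$ vanish identically, or make the first model inadmissible;
\item the points where some $D+1$ ability vectors fail to span their space affinely.
\end{itemize}
A remaining pair with equal probabilities lies on a manifold that submerses onto both parameter spaces. So, for every subdesign, the two models have the same local image manifold. In particular their ranks agree, and by our choice of $n$, equation \eqref{eq:stable} holds for both models.

Choose a core of $n$ respondents and $n$ items, and a respondent $t$ and an item $k$ outside it. In the local image of this $(n+1)\times(n+1)$ design, fix the probabilities of the core. By \eqref{eq:stable}, what remains is a manifold $\Sigma$ of dimension $r_1+r_2$. Freeze the core and global parameters of the first model, and consider
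\[
(\xi,\zeta)\longmapsto\big(\operatorname{row}(\xi),\operatorname{col}(\zeta),\kappa(\xi,\zeta)\big),
\]
where the row and the column are taken against the core. This maps into $\Sigma$, and its first two components already have rank $r_1+r_2$. So $\Sigma$ is locally the graph of a function over the product of the row manifold and the column manifold. The same holds for the competing model, with the same $\Sigma$. The two models therefore have the same row manifold, the same column manifold, and the same function.

Let $M_t$ be the set of $(\xi,\tilde\xi)$ near $(\xi_t,\tilde\xi_t)$ whose rows against the core agree, and define $N_k$ by columns. As fiber products of submersions, these are manifolds that submerse onto both factors. After shrinking them, $\kappa=\tilde\kappa$ on $M_t\times N_k$ for all $t,k$ outside the core. Admissible models are rigid, so Lemma~\ref{lem:manifold}, applied to the disjoint unions, gives \eqref{eq:scales} outside the core.

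Repeat with a second core disjoint from the first. Since $T,K\ge2n+D+1$, at least $D+1$ respondents and items lie outside both cores. They force the constants in the two relations to agree.
\end{proof}

\subsection{The Philadelphia Naming Test}

Here we number the processes as \citet{womack} do. The crossed processes are $1,3,4,5,6$, and $y=\psi_2$, $z=\psi_7$, while $\psi_8\in(0,1)$ is global. Their seven conditional probabilities, which are functions of the category probabilities, are
\begin{gather*}
p_1=\psi_1,\qquad p_2=\psi_2\psi_3,\qquad p_3=\frac{\psi_2(1-\psi_3)\psi_6}{1-p_2},\qquad p_4=(1-\psi_6)(1-\psi_8),\\
p_5=\psi_4\psi_5\psi_6,\qquad p_6=\psi_4(1-\psi_5)\psi_6,\qquad p_7=(1-\psi_6)(1-\psi_7).
\end{gather*}
For fixed $\psi_8$ this map has a smooth inverse. First $p_4$ gives $\psi_6$. Then $\psi_2=p_2+(1-p_2)p_3/\psi_6$, and the other probabilities follow by division. So Theorem~\ref{thm:main}(d) applies, for any five links. Every model of our class that matches it has exactly five crossed processes, with the same success probabilities up to relabeling and complementation.

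Suppose the competitor is the PNT tree itself, with other links and another $\tilde\psi_8$. Then $1-\tilde\psi_6=\eta(1-\psi_6)$, where $\eta=(1-\psi_8)/(1-\tilde\psi_8)$ is the parameter of \citet{womack}. Also $\tilde\psi_6$ equals some $\psi_s$ or $1-\psi_s$. The crossed probabilities have a joint density, so $\eta=1$, and all eight process probabilities agree.

Now suppose that responses are scored only as correct or incorrect. The probability of a correct response is $\psi_1\psi_2\psi_3\psi_4\psi_5\psi_6$. With probit links, Theorem~\ref{thm:main}(a) shows that this one number per cell still determines all five crossed abilities, up to \eqref{eq:scales}. It cannot say which ability belongs to which stage, since the product is symmetric. Theorem~\ref{thm:data}(ii), with the same model as competitor, applies once $T,K\ge91$, and the PNT has 175 items.

With logit links this conclusion fails. For any crossed process $s$, the substitution
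\[
e^{\tilde\theta_s}=e^{\theta_s}+\epsilon,\qquad e^{\tilde\delta_s}=e^{\delta_s}-\epsilon,\qquad
\tilde\psi_2=\frac{\psi_2}{1+\epsilon e^{-\theta_s}}
\]
preserves the product. For small $\epsilon>0$ it is available at every parameter value of every finite design.

\subsection{Limits of the results}

The restriction on repeated processes cannot simply be dropped. The function
\[
\phi(x)=\tfrac12\Big(1+\operatorname{sgn}(x)\sqrt{1-e^{-x^2}}\Big),
\]
which up to scale is P\'olya's approximation to the normal distribution function, is a link outside the Aranda-Ordaz family. With it, $\psi_1(1-\psi_1)\psi_2(1-\psi_2)=e^{-x_1^2-x_2^2}/16$. A binary model with this success probability is invariant under rotations of the abilities and difficulties.

Our theorems concern models that fit exactly. They give no rates of estimation and do not control a competitor that fits only approximately. Theorem~\ref{thm:data}(i) also uses tests of every length. For a fixed test with an unrestricted ability distribution, exact identification is known to fail in related models \citep{cui}.

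\end{document}
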